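# Softmax-SVD: An Eckart–Young Theorem for Attention after the Softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank projection is a standard way to shrink the key cache of a transformer, and KQ-SVD gives the projection that best preserves the attention logits. The model uses these logits only through the softmax, where the Eckart–Young theorem does not apply. We prove a counterpart that does. Suppose that either the queries or the keys are Gaussian, the other side being arbitrary, and let $\beta$ bound the standard deviation of a difference of two logits. Then the least Kullback–Leibler error of the attention weights at rank $R$, over all subspaces and all decoders, equals the eigenvalue tail of one explicit matrix up to a factor $2+2\beta$. Its leading eigenvectors define an ordinary compressed head whose error is within a factor $1+3\beta$ of this optimum, for every rank, dimension and context length. The dependence on $\beta$ is optimal: it is NP-hard to beat $c\beta$, even when 99% of the dimensions may be kept and the comparison is with the best projection that keeps 1%. Methods based on second moments, including KQ-SVD, have an unbounded ratio already at $\beta=1$.

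## 1 Introduction

During generation, a transformer stores a key and a value for every past token, and at long contexts this cache dominates memory. Low-rank methods replace each key by a few linear measurements, chosen once from calibration data. Early methods chose them to reconstruct the keys (Chang et al., 2024; Saxena et al., 2024). Lesens, Rakhshan and Rabusseau (2025) argued that the query–key product is the better target, and their method KQ-SVD minimizes its Frobenius error in closed form.

That error is still a proxy. It charges as much for a key that is never attended as for a key that decides the output. The underlying question is which rank-$R$ projection best preserves the attention weights, and whether such a projection can be found. This is a rank-constrained problem with a non-quadratic loss. A Taylor expansion does not settle it, because compression can move logits by a large amount.

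We determine the approximability of this problem, up to a constant factor, when one side of the product is Gaussian. Our contributions are as follows:

- We characterize the optimal post-softmax error by the spectrum of a $d\times d$ matrix. This yields a closed-form method, Softmax-SVD, with approximation ratio $1+3\beta$ (Theorem 2).
- We show that no method based on first and second moments has a bounded ratio (Theorem 4).
- We prove that ratio $c\beta$ is NP-hard, even with almost full rank, and that without a distributional assumption every finite ratio is NP-hard (Theorem 5).
- We extend the characterization to well-conditioned log-concave distributions (Theorem 6), and apply it to rotary embeddings, causal masks, grouped-query attention and rank allocation.

## 2 Related Works

**Objectives before the softmax.** KQ-SVD, A³ (Wong et al., 2025), SAKI (Zhang, 2026) and AttSVD (Abdali et al., 2026) minimize a quadratic error in the logits. Lee (2026) bounds the attention error of a truncated SVD under a delocalization condition. Conangla Planes (2026) derives rank–error bounds by comparing the attention KL divergence with the Euclidean norm of the centered logit error.

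**Objectives after the softmax.** The closest method is BELT (Liu et al., 2026). It starts from the same KL objective, then applies a Taylor expansion and a Kronecker approximation. Its authors measure the two errors empirically and note that this gives no uniform guarantee. Fisher weighting is also an established heuristic for optimizing and compressing networks (Martens and Grosse, 2015; Hsu et al., 2022).

**Certified dimension reduction.** In Bayesian inverse problems, Zahm et al. (2022) and Cui and Zahm (2021) use log-Sobolev inequalities to bound a KL error from above by the eigenvalue tail of a Fisher-type matrix. Their approximation averages over the discarded coordinates, so it is not a compressed attention head. Minimizing an upper bound also does not imply near-optimality.

**Positioning of Softmax-SVD.** The matrix that we diagonalize is an expected Fisher matrix, and we do not claim that idea. What is new, to our knowledge, is the lower bound on every competing scheme, the resulting relative-error guarantee for an ordinary softmax head, and the matching hardness.

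## 3 Preliminary

### 3.1 Notations

For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Projections are orthogonal, and $\Delta$ is the Laplacian. For a positive semidefinite matrix $F$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put
$$\operatorname{tail}_R(F)=\sum_{i>R}\lambda_i=\min_{\operatorname{rank}P\le R}\operatorname{tr}\big(F(I-P)\big),$$
where $P$ ranges over projections. The usual scaling of the logits is absorbed into the keys.

### 3.2 Background

An *attention model* consists of a random context $\omega$ and a random matrix $Z\in\mathbb R^{n\times d}$. The context determines $n$, a number $T$ of visible tokens, scalars $b_j$ and matrices $G_j\in\mathbb R^{n\times d}$. The attention weights are
$$p(Z)=\operatorname{Softmax}\big((b_j+\langle G_j,Z\rangle)_{j\le T}\big).$$
The model is *Gaussian* if, given $\omega$, the entries of $Z$ are independent standard normals. It has *logit scale* $\beta$ if $\|G_j-G_k\|_F\le\beta$ for all $j,k$ and all contexts. In a Gaussian model, $\|G_j-G_k\|_F$ is the standard deviation of the difference between two logits, given the context. The means $b_j$ are unrestricted, so attention may be arbitrarily peaked.

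Two cases matter for caching. In both, $L$ is a fixed matrix of full column rank $d$, such as the square root of a covariance.

**(Q) Gaussian queries, arbitrary keys.** The context is a list of keys $k_1,\dots,k_T$ with any law, and the query is $q=\mu+Lz$. Here $Z=z^\top$, $G_j=k_j^\top L$ and $b_j=\mu^\top k_j$. Devoto et al. (2025) give empirical support for Gaussian queries in language models.

**(K) Gaussian keys, arbitrary queries.** The keys are $k_j=\mu_j+Lz_j$ with fixed means, and $Z$ has rows $z_j^\top$. Logit $j$ is $q_j^\top k_j$, where the vectors $q_1,\dots,q_T$ form the context and have any law. The only nonzero row of $G_j$ is its $j$th row, $q_j^\top L$. Letting the query depend on $j$ accommodates positional encodings.

### 3.3 Cache compression with a projection

For a projection $P$ on $\mathbb R^d$, define
$$\operatorname{err}(P)=\mathbb E\,\mathrm{KL}\big(p(Z)\,\|\,p(ZP)\big),\qquad 
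\operatorname{opt}(P)=\inf_{\tilde p}\ \mathbb E\,\mathrm{KL}\big(p(Z)\,\|\,\tilde p(\omega,ZP)\big).$$
The infimum is over all measurable decoders with values in the probability simplex. Our benchmark is
$$\operatorname{opt}_R=\inf_{\operatorname{rank}P\le R}\operatorname{opt}(P).$$

KQ-SVD and its relatives cache $A^\top k_j$ and use the logits $k_j^\top AB^\top q$, where $A$ and $B$ have $R$ columns. Let $\operatorname{lin}_R$ be the infimum of the expected KL error over all such pairs. These logits depend on $Z$ only through $ZP$, where $P$ projects onto the range of $L^\top B$ in case (Q) and of $L^\top A$ in case (K). Hence $\operatorname{opt}_R\le\operatorname{lin}_R$. In particular, the benchmark includes every pair that could be found by training.

## 4 Methodology

### 4.1 Motivation

The KL error controls the output with no factor depending on $T$. Let $v_j$ be the values after the output projection, let $o=\sum_jp_jv_j$, and let $\Pi$ project onto the top $R_V$ eigenvectors of $O=\mathbb E\,oo^\top$. This choice of value projection is known (Wong et al., 2025; Salfati, 2026).

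**Proposition 1.** *Suppose that $\|v_j-v_k\|\le D_V$ always. For any approximate weights $\tilde p$, the output $\tilde o=\sum_j\tilde p_j\Pi v_j$ satisfies*
$$\mathbb E\|o-\tilde o\|^2\le\operatorname{tail}_{R_V}(O)+\tfrac12D_V^2\,\mathbb E\,\mathrm{KL}(p\|\tilde p).$$

*Proof.* The error is the orthogonal sum of $(I-\Pi)o$ and $\Pi\sum_j(p_j-\tilde p_j)v_j$. The second vector has norm at most $\frac12D_V\|p-\tilde p\|_1$. Apply Pinsker's inequality. ∎

The first term is unavoidable for outputs in a fixed $R_V$-dimensional subspace. The rest of the paper concerns the second.

### 4.2 Proposed Method

With $p=p(Z)$ and $\bar G=\sum_jp_jG_j$, define
$$F=\mathbb E\sum_jp_j\,(G_j-\bar G)^\top(G_j-\bar G)\in\mathbb R^{d\times d}.\tag{1}$$
Softmax-SVD takes the matrix $U$ of the top $R$ orthonormal eigenvectors of $F$ and uses $P_R=UU^\top$.

In case (K), it caches the $R$ numbers $U^\top z_j$ and decodes the key as $\mu_j+LUU^\top z_j$.

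In case (Q), it caches the $R$ numbers $U^\top L^\top k_j$, and also the scalar $\mu^\top k_j$ if $\mu\ne0$. The compressed logit is $\mu^\top k_j+(U^\top L^\top k_j)^\top U^\top z$. Here (1) reads
$$F=L^\top\,\mathbb E\big[\operatorname{Cov}_{j\sim p}(k_j)\big]\,L .$$
Replacing $p$ by uniform weights gives KQ-SVD on centered data. The change is therefore to measure the covariance of the keys that compete for a query's attention.

### 4.3 Softmax-SVD: Near-optimal attention weights

**Theorem 2.** *In a Gaussian attention model with logit scale $\beta$, every projection $P$ satisfies*
$$\frac{\operatorname{tr}(F(I-P))}{2+2\beta}\ \le\ \operatorname{opt}(P)\ \le\ \operatorname{err}(P)\ \le\ \frac{1+\beta^2}{2+\beta^2}\operatorname{tr}(F(I-P)).\tag{2}$$
*Consequently, for every $R$,*
$$\frac{\operatorname{tail}_R(F)}{2+2\beta}\le\operatorname{opt}_R\le\operatorname{tail}_R(F)
\qquad\text{and}\qquad
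\operatorname{err}(P_R)\le(1+3\beta)\operatorname{opt}_R .$$

Comparing Hessians of the softmax at different points would lose a factor exponential in the change of the logits. We avoid this by interpolating between the law of $Z$ and its law given the attended token.

We use the Brascamp–Lieb (1976) inequality: a probability density $e^{-V}$ with $\nabla^2V\succeq I$ satisfies $\operatorname{Var}h\le\mathbb E\|\nabla h\|^2$. For vectors $g_j$ and scalars $c_j$, write
$$\Lambda(w)=\log\sum_je^{c_j+\langle g_j,w\rangle},\qquad p_j(w)=e^{c_j+\langle g_j,w\rangle-\Lambda(w)}.$$
Then $\nabla\Lambda=\bar g:=\sum_jp_jg_j$ and $\Delta\Lambda=\sum_jp_j\|g_j-\bar g\|^2$.

**Lemma 3.** *Let $w$ have mean zero and density $e^{-V}$ with $\nabla^2V\succeq I$. Suppose that $\|g_j-g_k\|\le\beta$ for all $j,k$, and let $\pi=\mathbb E\,p(w)$. Then*
$$\mathbb E\langle\nabla\Lambda(w),w\rangle\le(2+2\beta)\,\mathbb E\,\mathrm{KL}(p(w)\|\pi).$$

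*Proof.* Fix $j$ and let $u=\log p_j$. This function is concave, and $\|\nabla u\|=\|g_j-\bar g\|\le\beta$. Put $m(t)=\log\mathbb E\,e^{tu}$, which is smooth because $u$ is Lipschitz and $w$ has Gaussian tails. Since $m(0)=0$ and $m(1)=\log\pi_j$,
$$\mathbb E\Big[p_j\log\frac{p_j}{\pi_j}\Big]=\pi_j\big(m'(1)-m(1)\big)=\pi_j\int_0^1t\,m''(t)\,dt,\tag{3}$$
$$\operatorname{Cov}(p_j,\log p_j)=\pi_j\big(m'(1)-m'(0)\big)=\pi_j\int_0^1m''(t)\,dt.\tag{4}$$

For $t\in[0,1]$, let $\mathbb E_t$ denote expectation under the density proportional to $e^{tu-V}$. Concavity of $u$ means that the Brascamp–Lieb inequality applies to this density. With $h=u-\mathbb E_tu$, we have $m''=\mathbb E_th^2$ and $m'''=\mathbb E_th^3=\operatorname{Cov}_t(h,h^2)$. Moreover,
$$\operatorname{Var}_t(h^2)\le\mathbb E_t\|2h\nabla u\|^2\le4\beta^2m''.$$
Cauchy–Schwarz gives $|m'''|\le2\beta m''$, which is self-concordance in the sense of Bach (2010). Integrating by parts,
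$$\int_0^1(1-2t)\,m''\,dt=-\int_0^1t(1-t)\,m'''\,dt\le2\beta\int_0^1t\,m''\,dt.$$
Thus (4) is at most $2+2\beta$ times (3).

Now sum over $j$. The terms (3) add up to $\mathbb E\,\mathrm{KL}(p\|\pi)$. Since $\sum_jp_j=1$ and $\mathbb Ew=0$, the terms (4) add up to
$$\sum_j\operatorname{Cov}(p_j,\langle g_j,w\rangle)-\operatorname{Cov}\Big(\sum_jp_j,\Lambda\Big)=\mathbb E\langle\nabla\Lambda(w),w\rangle.\qquad∎$$

*Proof of Theorem 2.* Condition on $(\omega,ZP)$. The residual $w=Z(I-P)$ is a standard Gaussian vector in the space of matrices whose rows lie in $\ker P$. The logits are $c_j+\langle g_j,w\rangle$, where $c_j=b_j+\langle G_j,ZP\rangle$ and $g_j=G_j(I-P)$. In particular $\|g_j-g_k\|\le\beta$. Gaussian integration by parts gives
$$J:=\mathbb E\,\Delta\Lambda(w)=\mathbb E\langle\nabla\Lambda(w),w\rangle.\tag{5}$$
By (1), the average of $J$ over $(\omega,ZP)$ is $\operatorname{tr}(F(I-P))$. It therefore suffices to prove the conditional bounds.

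*Lower bound.* Under this conditioning, a decoder outputs a fixed distribution $\tilde p$. Its error is
$$\mathbb E\,\mathrm{KL}(p\|\tilde p)=\mathbb E\,\mathrm{KL}(p\|\pi)+\mathrm{KL}(\pi\|\tilde p)\ge\frac J{2+2\beta},$$
by Lemma 3 and (5).

*Upper bound.* The compressed head sets $w=0$, and
$$\mathrm{KL}(p(w)\|p(0))=\langle\nabla\Lambda(w),w\rangle-\Lambda(w)+\Lambda(0).\tag{6}$$
Let $H(s)=\mathbb E\,\Lambda(\sqrt s\,w)$ and $a=H(1)-H(0)$. The expectation of (6) is $J-a$. By the heat equation,
$$H'(s)=\tfrac12\mathbb E\,\Delta\Lambda(\sqrt s\,w)\ge0,\qquad H''(s)=\tfrac14\mathbb E\,\Delta^2\Lambda(\sqrt s\,w).$$
The fourth derivatives of $\Lambda$ are the fourth cumulants of $X=g_j-\bar g$ for $j\sim p$. As $\|X\|\le\beta$,
$$\Delta^2\Lambda=\mathbb E_p\|X\|^4-\big(\mathbb E_p\|X\|^2\big)^2-2\|\operatorname{Cov}_pX\|_F^2\le\beta^2\Delta\Lambda .$$
Hence $H''\le\frac12\beta^2H'$, and so $H'(1)-H'(s)\le\frac12\beta^2a$ on $[0,1]$. Integrating over $s$ gives $\frac12J-a\le\frac12\beta^2a$, that is, $a\ge J/(2+\beta^2)$. This proves (2), whose middle inequality holds by definition.

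Finally, $P_R$ minimizes $\operatorname{tr}(F(I-P))$ among projections of rank at most $R$, and
$$(1+3\beta)(2+\beta^2)-(2+2\beta)(1+\beta^2)=\beta(\beta^2-\beta+4)\ge0.\qquad∎$$

The proof uses only the discarded part of the logits. In (2), $\beta$ may therefore be replaced by any uniform bound on $\|(G_j-G_k)(I-P)\|_F$.

## 5 Theoretical analysis

We first show that the attention weights in (1) are necessary. We then show that the ratio in Theorem 2 is optimal in order, and finally widen its scope.

### 5.1 Comparing KQ-SVD and Softmax-SVD

A *moment rule* computes $(A,B)$ from the first and second moments of the keys and of the queries. With a fixed way of breaking ties, SVD of the keys, Eigen Attention and KQ-SVD are moment rules.

**Theorem 4.** *Let $1\le\ell<d$ and $\varepsilon>0$. For every moment rule of rank $\ell$, there is an instance of (Q) with one context, $2d$ keys in $\mathbb R^{d+1}$ and $\beta=1$ on which the rule has KL error at least $(1-\ell/d)/24$, while Softmax-SVD with $R=1$ has error at most $\varepsilon$.*

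*Proof.* Let $q=(1,z)$ with $z$ standard Gaussian in $\mathbb R^d$. For an index $r$ and a large $a$, take the two keys $(0,\pm e_r/2)$ and the keys $(-a,\pm e_i/2)$ for $i\ne r$. Their first and second moments do not depend on $r$. The rule therefore sees $z$ through a projection $P$ of rank at most $\ell$ that does not depend on $r$. Choose $r$ with $\|(I-P)e_r\|^2\ge1-\ell/d$.

Let $p_+$ and $p_-$ be the weights of the two special keys. Writing a covariance as a sum over pairs gives $F\succeq\mathbb E[p_+p_-]\,e_re_r^\top$. As $a\to\infty$,
$$\mathbb E[p_+p_-]\to\mathbb E\frac1{4\cosh^2(z_r/2)}\ge\frac14\mathbb E\Big(1-\frac{z_r^2}4\Big)=\frac3{16}.$$
So $\mathbb E[p_+p_-]\ge1/6$ for large $a$, uniformly in $r$. By (2), the rule has error at least $(1-\ell/d)/24$.

On the other hand, $\operatorname{err}(P_1)\le\operatorname{tr}(F(I-e_re_r^\top))$. This is at most a quarter of the expected weight of the other keys, hence at most $de^{-a}$. ∎

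### 5.2 Comparing Softmax-SVD with all efficient methods

A *two-key instance* is a finitely supported rational distribution of vectors $x\in\mathbb Q^d$ with $\|x\|\le\beta$. The context has keys $x$ and $0$, and the query is standard Gaussian. Softmax-SVD then needs no extra scalar, and $F$ is given by one-dimensional integrals. Since $\operatorname{opt}_R\le\operatorname{lin}_R\le\operatorname{err}(P_R)$, it approximates $\operatorname{lin}_R$ within $1+3\beta$.

**Theorem 5.** *In (a) and (b), a threshold $\theta>0$ is part of the input.*

*(a) There are absolute constants $c,\beta_0>0$ such that, for every fixed rational $\beta\ge\beta_0$, it is NP-hard to distinguish two-key instances with $\operatorname{lin}_R\le\theta$ from those with $\operatorname{lin}_R\ge c\beta\theta$.*

*(b) For every $\delta\in(0,\frac12)$ there is $c_\delta>0$ such that, with $\beta\ge2/c_\delta$ given in unary, it is NP-hard to distinguish two-key instances with*
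$$\operatorname{lin}_{\lfloor\delta d\rfloor}\le\theta\qquad\text{from those with}\qquad\operatorname{lin}_{\lfloor(1-\delta)d\rfloor}\ge c_\delta\beta\theta.$$

*(c) If the data are instead an arbitrary finite list of query–context pairs, then for every integer $C\ge1$ it is NP-hard to distinguish $\operatorname{lin}_R=0$ from $\operatorname{lin}_{CR}>0$.*

The proof is in Appendix A. It rests on an asymmetry that the Frobenius loss does not have. Erasing a logit of scale $\beta$ costs at most $\log2$, while keeping it large and misaligned costs order $\beta$. Choosing which logits to erase encodes vertex cover.

### 5.3 Beyond Gaussian distributions

Call a model *$\kappa$-log-concave* if, given $\omega$, the matrix $Z$ has a density $e^{-V}$ with $V\in C^2$ and $I\preceq\nabla^2V\preceq\kappa I$. The potential may depend on $\omega$, and no symmetry or independence between rows is required.

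**Theorem 6.** *In a $\kappa$-log-concave model with logit scale $\beta$, let $P$ be a projection and $\hat Z=\mathbb E[Z\mid\omega,ZP]$. Then*
$$\frac{\operatorname{tr}(F(I-P))}{\kappa(2+2\beta)}\le\operatorname{opt}(P)\le\mathbb E\,\mathrm{KL}\big(p(Z)\|p(\hat Z)\big)\le\operatorname{tr}(F(I-P)).$$
*Hence $P_R$, with this decoder, has error at most $\kappa(2+2\beta)\operatorname{opt}_R$.*

*Proof.* Condition on $(\omega,ZP)$, put $w=Z-\hat Z$, and absorb $\hat Z$ into the scalars $c_j$. Then $w$ is centered, and its potential obeys the same Hessian bounds on the residual space. Lemma 9 in Appendix B replaces (5) by
$$\kappa^{-1}\mathbb E\,\Delta\Lambda\le\mathbb E\langle\nabla\Lambda(w),w\rangle\le\mathbb E\,\Delta\Lambda .$$
The lower bound follows from Lemma 3. The upper bound follows from (6), because $\mathbb E\Lambda(w)\ge\Lambda(0)$ by Jensen's inequality. ∎

In case (K) with independent keys that are independent of the context, $\hat Z$ is computed token by token from the same $R$ cached numbers. The decoder is then nonlinear in general. In case (Q), a nonlinear $\hat Z$ does not give a smaller cache, but the lower bound still applies to every rank-$R$ scheme.

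### 5.4 Handling rotary embeddings, grouped queries and calibration

**Rotary embeddings and masks.** In case (K), let $k_j$ be the key before rotation and let $q_j$ be the query rotated by its position relative to $j$. Put the query position in the context and omit the masked tokens. Theorems 2 and 6 apply unchanged.

**Grouped-query attention.** In case (K), put the index of the query head in the context. Then $F$ is averaged over the group, and its eigenvectors give one shared cache. This cache competes with all shared rank-$R$ projections, even those with a different nonlinear decoder for each head.

**Rank selection.** Consider Gaussian heads with logit scale $\beta$, matrices $F_h$, weights $a_h\ge0$ and a total rank budget. Keep the largest eigenvalues among all the matrices $a_hF_h$. This minimizes $\sum_ha_h\operatorname{tail}_{R_h}(F_h)$. By (2), the weighted sum of KL errors is within $1+3\beta$ of its optimum over allocations, subspaces and decoders jointly.

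**Calibration size.** In a Gaussian model with $L$ and the means known, estimate (1) by the average $\hat F$ of $n_s$ independent samples. Let $\hat P$ be its top-$R$ projection. Each sample is positive semidefinite with trace $\frac12\sum_{j,k}p_jp_k\|G_j-G_k\|_F^2\le\beta^2/2$. Therefore $\mathbb E\|\hat F-F\|_F\le\beta^2/(2\sqrt{n_s})$. Also,
$$\operatorname{tr}\big(F(P_R-\hat P)\big)\le\operatorname{tr}\big((F-\hat F)(P_R-\hat P)\big)\le\sqrt{2R}\,\|\hat F-F\|_F .$$
With (2), this gives a bound independent of $T$ and $d$:
$$\mathbb E\operatorname{err}(\hat P)\le(1+3\beta)\operatorname{opt}_R+\beta^2\sqrt{R/(2n_s)}.$$

## 6 Conclusion

When the queries or the keys are Gaussian, one eigendecomposition determines the best achievable error of the attention weights at every rank, up to a factor linear in the logit scale. It also produces a compressed head with that guarantee. Unless P = NP, no efficient method for choosing a linear compression has a ratio of smaller order.

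These results concern each layer on its uncompressed inputs, and the bound on the output in Proposition 1 is one-sided. Some distributional assumption is necessary by Theorem 5(c), and real activations satisfy ours only approximately. We have not evaluated the method experimentally.

## Appendix A: Proof of Theorem 5

Let $\mathcal L(x,y)$ be the expected KL divergence of $\operatorname{Softmax}(x^\top z,0)$ from $\operatorname{Softmax}(y^\top z,0)$, for standard Gaussian $z$. Writing $S=BA^\top$, a two-key instance has
$$\operatorname{lin}_R=\inf_{\operatorname{rank}S\le R}\mathbb E_x\,\mathcal L(x,Sx).$$

**Lemma 7.**

*(i) $\mathcal L(x,0)\le1$. For $\bar x\ne0$ and $\lambda>0$,*
$$\mathcal L(x,\lambda\bar x)\le\frac{\lambda+1/\lambda}{\|\bar x\|}+\frac{\lambda\|\bar x\|\,\|x-\bar x\|}4 .$$

*(ii) If nonzero $x$ and $y$ make an angle $\alpha$, then*
$$\mathcal L(x,y)\ge\frac{\|y\|\,(1-\max(\cos\alpha,0))}{\sqrt{2\pi}}-1 .$$

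*(iii) There is an absolute $c_0>0$ such that $\mathcal L(x,y)\ge c_0$ whenever $\|x\|=1$ and $\|y-x\|\ge1/8$.*

*Proof.* The expected cross-entropy is
$$C(x,y)=\mathbb E\Big[\tfrac12|y^\top z|-\tfrac12(y^\top z)\tanh(x^\top z/2)+\log\big(1+e^{-|y^\top z|}\big)\Big],$$
and $C-\log2\le\mathcal L\le C$.

(i) We have $C(x,0)=\log2$. With $t=\bar x^\top z$, the integrand of $C(\bar x,\lambda\bar x)$ is at most $\lambda|t|e^{-|t|}+e^{-\lambda|t|}$. This function has integral $2\lambda+2/\lambda$, and $t$ has density at most $1/(\sqrt{2\pi}\|\bar x\|)$. Since $\tanh$ is 1-Lipschitz, we also have $|C(x,y)-C(\bar x,y)|\le\|y\|\|x-\bar x\|/4$.

(ii) We have $\mathbb E|y^\top z|=\sqrt{2/\pi}\,\|y\|$. For a standard normal $g$,
$$\mathbb E[(y^\top z)\tanh(x^\top z/2)]=\|y\|\cos\alpha\ \mathbb E[g\tanh(\|x\|g/2)],$$
and the last expectation lies in $[0,\sqrt{2/\pi}]$. The logarithmic term in $C$ is nonnegative.

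(iii) The function $\mathcal L(x,\cdot)$ is convex and continuous, and vanishes only at $x$. It therefore suffices to consider $\|y-x\|=1/8$. Rotation invariance reduces this set to a fixed circle in the plane, where the minimum is positive. ∎

**The reduction.** Take an $f$-uniform hypergraph, $f\ge2$, with $N$ vertices, $M$ edges and minimum vertex cover size $\tau$. Fix an integer $D\ge1$, a number $\gamma\in(0,1)$ and a rational
$$s\ge\max(M/N,\ 500f/\gamma).$$
Let $d=1+N+DN$, with coordinate vectors $e_0$, $w_i$ and $e_{it}$ for $i\le N$ and $t\le D$. Put $\varepsilon=(sf)^{-3}$ and $u_i=e_0+\varepsilon w_i$. The instance has the following contexts.

| Context | Key $x$ | Weight |
|---|---|---|
| Anchor | $e_0$ | $sN$ |
| One for each edge $a$ | $s\big(\sum_{i\in a}u_i-\frac12e_0\big)$ | $1$ |
| Two for each pair $(i,t)$ | $s(u_i\pm e_{it})$ | $1/(2D)$ each |

Probabilities are the weights divided by $W=sN+M+N$. Every key has norm at most $\beta=sf$.

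**Lemma 8.** *Let $c_1=\min(c_0,\gamma/(1000f))$. Then*
$$W\operatorname{lin}_{1+D\tau}\le4N,\qquad W\operatorname{lin}_\ell\ge c_1sN\quad\text{for all }\ell\le D(\tau-2\gamma N).$$

*Proof. Upper bound.* Fix a minimum cover. Define $S$ on the basis $e_0,u_i,e_{it}$ as follows. Set $Se_0=e_0$. For $i$ in the cover, set $Su_i=e_0$ and $Se_{it}=e_{it}$. For other $i$, set $Su_i=Se_{it}=0$. The rank is $1+D\tau$, and the anchor costs nothing.

For an edge, take $\bar x=s(f-\frac12)e_0$. The edge meets the cover, so $Sx=\lambda\bar x$ with $1/(2f-1)\le\lambda\le1$. By Lemma 7(i), its cost is at most
$$\frac{2f}{s(f-1/2)}+\frac{sf\cdot s\varepsilon\sqrt f}4\le\frac3s .$$
For a key $s(u_i\pm e_{it})$, the image is either $0$ or $\bar x=s(e_0\pm e_{it})$. Lemma 7(i) bounds the cost by $1$ in both cases. The weighted total is at most $3M/s+N\le4N$.

*Lower bound.* Suppose that $S$ has rank at most $\ell$ and weighted cost below $c_1sN$. The anchor and Lemma 7(iii) give $\|Se_0-e_0\|<1/8$. Call a vertex $i$ *large* if $\|Su_i\|>1/(16f)$.

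If an edge has no large vertex, its key satisfies $Sx=s(-\frac12e_0+r)$ with $\|r\|\le1/8$. Then $\|Sx\|\ge3s/8$, and
$$x^\top Sx/s^2\le-\tfrac38\big(f-\tfrac12\big)+\varepsilon\sqrt f/8<0 .$$
By Lemma 7(ii), this edge costs at least $s/14$. There are thus fewer than $14c_1N\le\gamma N$ such edges. Adding one vertex from each of them to the large vertices gives a cover. Hence at least $\tau-\gamma N$ vertices are large.

Let $\mathcal U$ be the projection of the range of $S$ onto the span of the $e_{it}$, and let $\rho_{it}=\operatorname{dist}(e_{it},\mathcal U)$. Since $\sum_{i,t}(1-\rho_{it}^2)=\dim\mathcal U\le\ell$,
$$\sum_{i\text{ large}}\sum_t\rho_{it}^2\ge D(\tau-\gamma N)-\ell\ge\gamma DN.\tag{7}$$

For a large $i$ and any $t$, one of the two keys $x=s(u_i\pm e_{it})$ has $\|Sx\|\ge s/(16f)$. Projecting onto the span of the $e_{it}$ shows that this key is at distance at least $s\rho_{it}$ from the line through $Sx$. Since $\|x\|^2\le3s^2$, the angle $\alpha$ between $x$ and $Sx$ satisfies
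$$1-\max(\cos\alpha,0)\ge\tfrac12\sin^2\alpha\ge\rho_{it}^2/6 .$$
By Lemma 7(ii), this context costs at least $s\rho_{it}^2/(250f)-1$. Summing with weights $1/(2D)$ and using (7), the total is at least
$$\frac{\gamma sN}{500f}-\frac N2\ge\frac{\gamma sN}{1000f}\ge c_1sN,$$
a contradiction. ∎

With $\theta=4N/W$, the ratio between the two bounds of Lemma 8 is $c_1\beta/(4f)$.

*Proof of (a).* There are constants $\Delta_0$ and $\gamma>0$ for which the following is NP-hard: given a graph of maximum degree $\Delta_0$ and an integer $k$, distinguish $\tau\le k$ from $\tau\ge k+3\gamma N$ (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). Take $f=2$, $D=1$, $s=\beta/2$ and $R=k+1$. Since $M/N\le\Delta_0/2$, the condition on $s$ holds for all $\beta$ above an absolute constant. In the first case $R\ge1+\tau$. In the second, $R\le\tau-2\gamma N$ once $N\ge1/\gamma$. Apply Lemma 8. ∎

*Proof of (b).* Dinur et al. (2005) show that, for every $f\ge3$ and $\gamma>0$, it is NP-hard to distinguish $f$-uniform hypergraphs with
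$$\tau\le\Big(\frac1{f-1}+\gamma\Big)N\qquad\text{from those with}\qquad\tau\ge(1-\gamma)N.\tag{8}$$
(Their vertex weights are removed by the usual duplication of vertices.) Choose $f\ge1+4/\delta$, $\gamma=\delta/8$ and $D=\lceil4/\delta\rceil$. Let $s$ be the least admissible integer that is at least $8/c_1$, and let $c_\delta=c_1/(4f)$.

In the first case, $1+D\tau\le\delta d$ for large $N$. In the second, since $d\le(1+\delta/2)DN$,
$$D(\tau-2\gamma N)\ge(1-3\delta/8)DN\ge(1-\delta)d .$$
Apply Lemma 8. ∎

*Proof of (c).* This part is in the spirit of the hardness of matrix completion (Hardt et al., 2014). Use coordinate vectors $e_i$ for vertices and $w_{ai}$ for incidences $i\in a$, and put $u_{ai}=e_i+w_{ai}$. Each context has one nonzero key and the key $0$. Include these pairs:

- the query $e_j$ with the key $u_{ai}$, for all $j\ne i$, where the logit is $0$;
- the query $\sum_je_j$ with the key $\sum_{i\in a}u_{ai}$, for each edge $a$, where the logit is $f$.

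Given a minimum cover, choose one of its vertices $i$ in each edge $a$. Set $Su_{ai}=fe_i$ for the chosen incidences and $Su_{ai}=0$ for the others, and let $S$ vanish on a complement of their span. This reproduces every logit with rank at most $\tau$.

Conversely, if the error of $S$ is small enough, then all logits are nearly reproduced. Thus $|e_j^\top Su_{ai}|<1/(2N)$ for $j\ne i$, and each edge $a$ contains a vertex $i$ with $e_i^\top Su_{ai}\ge1/2$. These vertices form a cover. Choosing one such edge $a(i)$ for each of them, the matrix $(e_j^\top Su_{a(i)i})$ indexed by the cover is strictly diagonally dominant. Hence $\operatorname{rank}S\ge\tau$.

So $\operatorname{lin}_R=0$ exactly when $R\ge\tau$. Apply (8) with $f$ large and $\gamma$ small in terms of $C$. ∎

## Appendix B: Integration by parts for log-concave laws

**Lemma 9.** *Let $w$ be centered with density $e^{-V}$, where $I\preceq\nabla^2V\preceq\kappa I$. If $\Lambda$ is smooth and convex with bounded first and second derivatives, then*
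$$\kappa^{-1}\mathbb E\,\Delta\Lambda(w)\le\mathbb E\langle\nabla\Lambda(w),w\rangle\le\mathbb E\,\Delta\Lambda(w).$$

The proof uses the moment map of Cordero-Erausquin and Klartag (2015) as a Stein kernel, following Fathi (2019). Hessian bounds of this kind appear there and in Fathi and Mikulincer (2022). We include an argument for completeness.

We use Caffarelli's (2000) contraction theorem in the following form. Let $e^{-V_1}$ and $e^{-V_2}$ be positive probability densities with finite second moments, such that $\frac b2\|x\|^2-V_1$ and $V_2-\frac a2\|x\|^2$ are convex, where $a,b>0$. Then the Brenier map, the unique gradient of a convex function that pushes the first density to the second, is $\sqrt{b/a}$-Lipschitz.

*Proof.* Let $\mathcal K$ be the set of $\kappa^{-1}$-strongly convex functions $\varphi$ with 1-Lipschitz gradient, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. It is convex, and compact for locally uniform convergence. Let $\rho_\varphi$ be the probability density proportional to $e^{-\varphi}$.

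For $\varphi\in\mathcal K$, the Brenier map from $\rho_\varphi$ to $e^{-V}$ is 1-Lipschitz. Its inverse is the Brenier map in the other direction, which is $\kappa$-Lipschitz. The map can therefore be written uniquely as $x\mapsto\nabla\psi(x-x_0)$ with $\psi\in\mathcal K$. Define $\Gamma(\varphi)=\psi$.

The map $\Gamma$ is continuous. Indeed, if $\varphi_k\to\varphi$, then $\rho_{\varphi_k}\to\rho_\varphi$ in $L^1$ by dominated convergence. The shifts stay bounded, because strong convexity gives $\|x_0\|\le\mathbb E\|x\|+\kappa\,\mathbb E\|w\|$. Every subsequential limit of the transport maps pushes $\rho_\varphi$ to $e^{-V}$, and uniqueness of the Brenier map identifies the limit.

By the Schauder–Tychonoff theorem, $\Gamma$ has a fixed point $\varphi$. For $x\sim\rho_\varphi$, the vector $\nabla\varphi(x-x_0)$ has the law of $w$ and is therefore centered. The vector $\nabla\varphi(x)$ is also centered, by integration by parts. Hence
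$$\kappa^{-1}\|x_0\|^2\le\mathbb E\langle\nabla\varphi(x)-\nabla\varphi(x-x_0),x_0\rangle=0,$$
so $\nabla\varphi(x)$ itself has the law of $w$.

Integrating the bounded Lipschitz field $\nabla\Lambda\circ\nabla\varphi$ by parts against $\rho_\varphi$ gives
$$\mathbb E\langle\nabla\Lambda(w),w\rangle=\mathbb E\operatorname{tr}\big(\nabla^2\Lambda(\nabla\varphi(x))\,\nabla^2\varphi(x)\big).$$
Since $\nabla^2\Lambda\succeq0$ and $\kappa^{-1}I\preceq\nabla^2\varphi\preceq I$ almost everywhere, both inequalities follow. ∎
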